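# A Short, Corrected Regret Analysis for High-Level and Low-Level Learning with Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Reinforcement Learning has few guarantees when the options and the policy selecting them must both be learned. The main theorem of Drappo, Metelli and Restelli (2024) offers one for their meta-algorithm HLML. We do not prove that theorem as stated, because it is false: a three-state problem satisfies its hypotheses and violates its bound by a factor of order $H$, the horizon. We prove instead a bound of the same form, with the two concentrability coefficients replaced by structural quantities. It holds for HLML itself at constant confidence, and with logarithmic dependence on the confidence after a one-line change. The proof is short and assumes no earlier regret bound. A single self-bounding inequality analyzes the learners of both levels, with their original bonuses.

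## 1 Introduction

Hierarchical Reinforcement Learning (HRL) splits a long task into shorter ones. In the *option* framework (Sutton et al., 1999), a high-level policy selects temporally extended actions, each executed by its own low-level policy. Early regret analyses take the low-level policies as given, or train them in a separate initial phase (Fruit and Lazaric, 2017; Drappo et al., 2023). Appendix A discusses the literature and the origin of the ideas we use.

Drappo et al. (2024), henceforth DMR, alternate between the levels. Their algorithm, *High-Level/Low-level Meta-Learning* (HLML), runs Options-UCBVI at the high level and UCBVI (Azar et al., 2017) at the low level. Their main result, Theorem 4.3, asserts that with probability $1-\delta$,

$$R(\mathrm{HLML},K)\le \tilde O\Big(C^L H\sqrt{SOKd}+C^H H_O\sqrt{OSAKH_O}\Big),\tag{1}$$

in the notation of Section 2. Its proof adapts the analysis of UCBVI, including typical episodes, several martingales and three variance-sum lemmas. It then links the levels by a change of measure.

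This paper looks for a simpler proof. Since (1) turns out to be false, we repair the statement as well.

**Original Contributions**

- We give a short, complete analysis of Options-UCBVI that also covers UCBVI. Its leading term is $\tilde O(H\sqrt{SOKD})$, where $D$ counts the stages at which a decision can occur. We show that the smaller quantity $d$ of DMR's Theorem 3.1 cannot replace $D$ (Section 3).
- We disprove (1). We then prove it with $\sqrt{D/d}$ in place of $C^L$, with $\kappa\sqrt d$ in place of $C^H$, and with the lower-order term and the dependence on $\delta$ made explicit. Here $\kappa$ measures how much a local error can cost globally. Neither $\kappa$ nor $\sqrt d$ can be dropped (Section 4).

The upper bounds are proved in Appendices B and C, using the elementary lemmas of Appendix E. The counterexamples are in Appendix D.

## 2 Problem Formulation

We write $\lesssim$ for an inequality up to an absolute constant. The symbol $\tilde O$ also hides a fixed power of the logarithm of the size parameters, $K$ and $1/\delta$.

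**Finite-Horizon MDPs and Options** The environment has $S$ states, $A$ actions, horizon $H$, rewards $r^L\in[0,1]$ and initial state $s_1$. There are $O$ options with fixed initiation sets and termination functions, and some option is available whenever a decision is due. Option $o$ follows an inner policy $\pi^o:\mathcal S\times[H]\to\mathcal A$, and a high-level policy $\mu$ maps state-stage pairs to options. We write $V^\mu_{\boldsymbol\pi}$ for the expected return from $(s_1,1)$, and $V^*_*=\max_{\mu,\boldsymbol\pi}V^\mu_{\boldsymbol\pi}$.

**Finite-Horizon Semi-MDPs** Fixing the inner policies gives a finite-horizon Semi-MDP (FH-SMDP). Its *nodes* are the pairs $x=(s,h)$ at which a decision can occur, and $\bot$ denotes the end of a trajectory. An available *pair* $z=(x,o)$ has expected reward $r_z\ge0$. It leads, with law $P_z$, to a node of a later stage or to $\bot$. The optimal value satisfies $0\le V^*(s,h)\le H-h+1$, and all value functions vanish at $\bot$. An MDP is the case of unit durations.

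**Decisions and decision stages** Let $d$ be the number of option calls per episode, averaged over the $K$ episodes played. Let $D$ be the number of stages at which a call can begin under some policies. Thus $d\le D\le H$, and $d=D$ if all options have the same fixed duration.

**Local problems** Each option induces an MDP $\mathcal M_o$ with at most $S$ states, at most $A$ actions, horizon at most $H_O\le H$ and rewards $r_o\in[0,1]$. A call of $o$ is a trajectory of $\mathcal M_o$, from the node where the call begins until termination. We write $U_o^*$ and $U_o^{\pi}$ for the value functions of $\mathcal M_o$.

**Concentrability** DMR's coefficients are worst-case ratios between the probabilities with which an optimal policy and a policy frozen by HLML reach a state-stage pair. These probabilities are taken from $s_1$ for $C^H$, and from the start of an option for $C^L$. Pairs reached by neither policy are ignored.

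**Regret** The regret is $R(\mathfrak A,K)=\sum_{k=1}^K(V^*_*-V^{\mu_k}_{\boldsymbol\pi_k})$. For fixed options, the comparator is $V^*(s_1,1)$. As in DMR, each learner knows the expected rewards of the problem it is run on, but not the transitions.

## 3 Options-UCBVI

Let $n(z)$ and $n(x)=\sum_o n(x,o)$ count the visits in previous rounds. Let $\hat P_z$ be the empirical transition law, and let $\sigma_z(f)$ and $\hat\sigma_z(f)$ be the standard deviations of $f$ under $P_z$ and $\hat P_z$.

> **Algorithm 1: Options-UCBVI**, with parameters $L,B>0$. In each round:
>
> 1. Set $V(\bot)=0$, $g(\bot)=H^2$ and $g(x)=\min\{B/n(x),H^2\}$.
> 2. Backward in $h$, for $x=(s,h)$ and $z=(x,o)$, compute
> $$b_z=\sqrt{\frac{8L}{n(z)}}\,\hat\sigma_z(V)+\frac{14HL}{3n(z)}+\sqrt{\frac{8\hat P_zg}{n(z)}},$$
> $$Q(z)=r_z+\hat P_zV+b_z,\qquad V(x)=\min\{H-h+1,\max_oQ(x,o)\},$$
> with $Q(z)=\infty$ if $n(z)=0$.
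> 3. Play the greedy policy $\mu(x)\in\arg\max_oQ(x,o)$ and record the transitions.

DMR's algorithm has $L=\log(5SOKH/\delta)$ and $B=100^2H^5S^2OL^2$. On an MDP, the choice $B=100^2H^3S^2AL^2$ gives the Bernstein–Freedman bonus of UCBVI, with stage-dependent counts.

An option may be called several times in an episode. To cover both levels at once, we let round $k$ consist of between $1$ and $m$ trajectories of the same policy $\mu_k$. Their number and their starting nodes may depend on everything observed before them. Let $\mathbb E_k$ denote expectation given the history before round $k$, and put

$$\rho_k=\mathbb E_k\sum_{\text{trajectories of round }k}(V^*-V^{\mu_k})(\text{starting node}).$$

**Theorem 3.1.** *Consider an FH-SMDP with $X$ nodes and $Z$ pairs, each pair having at most $\Gamma\le X+1$ successors. Run Algorithm 1 for $K$ rounds with $L\ge\log(5ZmK/\delta)$, and let $T$ be the total number of trajectories. With probability at least $1-\delta$,*

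$$\sum_{k=1}^K\rho_k\lesssim L\Big(H\sqrt{ZT}+ZH(\Gamma L+m)+\sqrt{BXZ}\Big).$$

Taking $m=1$, $X\le SD$, $Z\le SOD$ and $\Gamma\le SD+1$ gives the high-level guarantee.

**Corollary 3.2.** *With DMR's parameters, and with probability at least $1-\delta$, the regret of Options-UCBVI is $\tilde O\big(H\sqrt{SOKd'}+H^{5/2}S^2Od'\big)$ for $d'=D$.*

DMR's Theorem 3.1 claims $\tilde O(H\sqrt{SOKd}+H^3S^2Od)$. The difference comes from their pigeonhole Lemma D.1, which counts only $d$ stages. Different episodes may take their decisions at different stages, and all of these have to be learned.

**Proposition 3.3.** *Let $H=2M+1$ and $K\ge M\ge1$. For every algorithm, there is an FH-SMDP with $S=3$, $O=2$, $d=3$ and known rewards on which the regret is at least $M^{3/2}\sqrt K/32$ with probability at least $1/8$.*

For $K=H^4$, this regret is of order $H^{7/2}$, whereas the claimed bound is $\tilde O(H^3)$.

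## 4 Meta-Algorithm for High-and-Low-level Training

We state HLML with one extra parameter $J$. The case $J=1$ is DMR's algorithm. There are $N$ phases, with $K_i=2^{i-1}$ and $K=2\sum_{i\le N}K_i$, and every run of a learner starts without data.

> **Algorithm 2: HLML$_J$.** Choose tuples of inner policies $\boldsymbol\pi_0^1,\dots,\boldsymbol\pi_0^J$ arbitrarily. For $i=1,\dots,N$:
>
> 1. Run Options-UCBVI for $K_i$ episodes on the $JO$ options $(o,j)$, where $(o,j)$ is option $o$ with its inner policy taken from $\boldsymbol\pi_{i-1}^j$.
> 2. Draw one of the $K_i$ high-level policies uniformly, erase the labels $j$, and call the result $\mu_i$.
> 3. Play $\mu_i$ for $K_i$ episodes while UCBVI learns each $\mathcal M_o$, producing $\boldsymbol\pi_{i,1},\dots,\boldsymbol\pi_{i,K_i}$.
> 4. Draw $\boldsymbol\pi_i^1,\dots,\boldsymbol\pi_i^J$ from this list, independently and uniformly.

Every run has confidence parameter $\delta'=\delta/(3N)$. In step 3, UCBVI is Algorithm 1 with horizon $H_O$, $L=\log(5OSAH^2K/\delta')$ and $B=100^2H_O^3S^2AL^2$.

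DMR's structural hypothesis is that, along any optimal high-level policy, locally optimal inner policies are jointly optimal. We formalize it as follows.

**Assumption 4.1.** If each $\pi^o$ is optimal at every node of $\mathcal M_o$, then $V^\mu_{\boldsymbol\pi}=V^*_*$ for every optimal high-level policy $\mu$.

In DMR's joint optimization, the inner policies are unrestricted. Hence *every* $\mu$ is part of an optimal pair: let all options follow an optimal flat policy. Assumption 4.1 therefore applies to every $\mu$. One could instead confine each option to its own actions in the joint optimization, so that only some $\mu$ are optimal. Part (iii) below shows that HLML fails under that reading.

**Theoretical Analysis** We first establish what cannot be proved.

**Proposition 4.2.** *Each statement below holds on an instance with $S=3$, $H_O=2$, $d=D=H/2$, $r_o=r^L$ and $C^H,C^L\le2$ that satisfies Assumption 4.1.*

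*(i) Let $H$ be even, $O=1$, $A=H^3$ and $K\ge A$. For any algorithm that learns its inner policies from observed trajectories, including HLML$_J$, there is an instance with regret at least $H^{5/2}\sqrt K/32$ with probability at least $1/2$.*

*(ii) For $H=A=2$, $O=1$ and $N\ge2$, HLML$_1$ has regret at least $K/16$ with probability at least $1/K$.*

*(iii) Suppose that options are confined to their own actions in the joint optimization. For $H=2$, $O=4N$ and $A=16N^2$, HLML$_1$ has regret $K/4$ with probability at least $1/2$.*

In (i), the right side of (1) is $\tilde O(H^{3/2}\sqrt K)$. Taking $K$ polynomial in $H$ and letting $H$ grow disproves (1). Adding a polynomial term independent of $K$ would not save it. Part (ii) shows that, for $J=1$, the dependence on $1/\delta$ cannot be logarithmic.

Two steps of DMR's proof account for (i). It charges one low-level trajectory per episode, although there are $d$. It also identifies the loss in $\mathcal M_o$ with the loss in the whole task, although a local error can affect the rest of the episode. To measure this effect, define the *local loss*

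$$\lambda(\mu,\boldsymbol\pi)=\mathbb E^{\mu,\boldsymbol\pi}\sum_{\text{calls }(x,o)}\big(U_o^*-U_o^{\pi^o}\big)(x).$$

Let $\kappa$ be the least nonnegative constant such that, for every $\mu$ and every tuple $\boldsymbol\pi$ of policies of the $\mathcal M_o$,

$$V^*_*-V^\mu_{\boldsymbol\pi}\le\kappa\,\lambda(\mu,\boldsymbol\pi).\tag{2}$$

The algorithm does not need to know $\kappa$, and its existence is not an additional hypothesis.

**Lemma 4.3.** *Under Assumption 4.1, $\kappa$ is finite. If moreover $r_o=r^L$, and the law of the state and stage where a call ends does not depend on the inner policy, then $\kappa\le1$.*

We can now state the corrected main theorem.

**Theorem 4.4.** *Under Assumption 4.1, for every $J\ge1$, with probability at least $1-\delta$,*

$$R(\mathrm{HLML}_J,K)\le\tilde O\Big(\underbrace{H\sqrt{JSOKD}}_{\text{high level}}+\underbrace{\delta^{-1/J}\kappa H_O\sqrt{OSAKdH_O}}_{\text{low level}}+H^3S^2O\big(JD+\delta^{-1/J}\kappa A\big)\Big).$$

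For $J=1$ and constant $\delta$, or for $J=\lceil\log_2(1/\delta)\rceil$ and any $\delta$, the leading terms are exactly (1) with

$$C^L\ \text{replaced by}\ \sqrt{D/d},\qquad C^H\ \text{replaced by}\ \kappa\sqrt d.$$

The bound stays finite when the concentrability coefficients are infinite. If $D\lesssim d$ and $\kappa^2AH_O^3\lesssim H^2$, both leading terms are $\tilde O(H\sqrt{SOKd})$, so DMR's rate is recovered up to the lower-order term.

Appendix D shows that neither $\kappa$ nor $\sqrt d$ can be removed. We do not claim tightness in all parameters jointly, and we prove that $D$ is necessary only for the high-level problem on its own.

## 5 Conclusions

The published regret bound for HLML is false, but a bound of the same form has a short proof. One inequality for a single trajectory handles both learners, and Markov's inequality links the phases. When options are confined to different actions, HLML may never train the best one. A guarantee in that setting requires a different algorithm.

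## A Related Works

Azar et al. (2017) introduced the bonus of Algorithm 1, and Drago et al. (2025) refined its analysis. Both prove optimism together with a bound on the overestimation, in a joint induction. We avoid this with the monotonicity idea of Zhang et al. (2021), which turns out to work for the original bonus. Their analysis is also our source for bounding the variance of $V-V^*$ by the errors that this variance controls.

The closest technique is that of Lee and Oh (2025). From them we take the separation of variances from visit counts by a free parameter, and the telescoping of variances in expectation. They build the parameter into a new bonus, whereas here it appears only in the proof. Zamir et al. (2026) remove the logarithms from the leading term for flat MDPs, using another bonus. Our contribution to the upper bound is to combine existing ideas into one short argument for the unchanged bonus, with random durations and several trajectories per round.

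In HRL, the algorithms and Assumption 4.1 are DMR's. Drappo et al. (2025) learn both levels in goal-conditioned problems with sparse rewards. Jonsson et al. (2026) observe that a nearly optimal local policy can be poor globally. They impose conditions that bound its global effect by its local loss, and $\kappa$ plays the same role here. Liu and Jing (2026) obtain linear regret for a two-level learner through a different mechanism, its termination rule. We know of no earlier counterexample to (1).

Our lower bounds use the standard bandit argument of Auer et al. (2002). Spreading the difficulty over many stages follows Domingues et al. (2021). Raising the confidence through $J$ independent draws is a standard device.

## B Proof of the regret of Options-UCBVI

We prove Theorem 3.1. When the pair $z$ is clear, we omit it and write $n=n(z)$ and $\ell=L/n$. Note that $L\ge1$ and $\Gamma\le2Z$.

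### B.1 The good event

The successive outcomes of a pair may be viewed as read from an i.i.d. sequence. Apply Lemma E.1 to $V^*$ with $\xi=L$, and to the indicator of each successor $y$ with $\xi=2L$. By a union bound, outside an event of probability $\frac35\delta+\frac6{25}\delta$, for all pairs and all $1\le n\le mK$,

$$|(\hat P-P)V^*|\le\sqrt{2\ell}\,\hat\sigma(V^*)+3H\ell,\tag{3}$$

$$|\hat P(y)-P(y)|\le2\sqrt{\ell\hat P(y)}+6\ell.\tag{4}$$

We work on this good event. Let $f$ take values in $[0,H]$. Writing $(\hat P-P)f=\sum_y(\hat P(y)-P(y))(f(y)-\hat Pf)$, we obtain from (4) and Cauchy–Schwarz

$$|(\hat P-P)f|\le2\sqrt{\Gamma\ell}\,\hat\sigma(f)+6\Gamma H\ell.\tag{5}$$

Since $2\sqrt{\ell\hat P(y)}\le\hat P(y)/2+2\ell$, inequality (4) also gives $\hat P(y)\le2P(y)+16\ell$. Sum this against $g$ and against $(f-Pf)^2$, and use $\hat\sigma^2(f)\le\hat P(f-Pf)^2$:

$$\hat Pg\le2Pg+16\Gamma H^2\ell,\qquad\hat\sigma^2(f)\le2\sigma^2(f)+16\Gamma H^2\ell.\tag{6}$$

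### B.2 Optimism

Fix a round and put $G=V-V^*$. We show that $0\le G\le H$ by backward induction on the stage. The upper bound follows from the cap on $V$. Suppose that $G\ge0$ at all later nodes. For a pair with $n\ge1$,

$$PV^*\overset{(a)}\le\hat PV^*+\sqrt{2\ell}\,\hat\sigma(V)+\sqrt{2\ell H\hat PG}+3H\ell\overset{(b)}\le\hat PV+\sqrt{2\ell}\,\hat\sigma(V)+\tfrac72H\ell\le\hat PV+b.$$

(a) Use (3), $\hat\sigma(V^*)\le\hat\sigma(V)+\hat\sigma(G)$ and $\hat\sigma^2(G)\le H\hat PG$.

(b) Use $\sqrt{2\ell H\hat PG}\le\hat PG+H\ell/2$.

Hence $Q\ge r+PV^*$, which also holds when $n=0$. Maximizing over options gives $G\ge0$ at the current node.

### B.3 Bound for one trajectory

**Lemma B.1.** *On the good event, fix a round with policy $\mu$, a starting node $x_1$ and a number $c\ge\Gamma HL$. Let $\langle\varphi\rangle=\mathbb E\sum_t\varphi(x_t)$, where $x_1,x_2,\dots$ are the nodes of a fresh trajectory of $\mu$, excluding $\bot$. Let $u(x)=\min\{H,c/n(x,\mu(x))\}$. Then*

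$$(V^*-V^\mu)(x_1)\lesssim H^2L/c+\langle u+g/c\rangle.$$

*Proof.* At a node $x$, the symbols $r,P,\sigma,n$ refer to the pair $(x,\mu(x))$. Define the surplus $e=(V-r-PV)_+\in[0,H]$. By optimism and telescoping,

$$(V^*-V^\mu)(x_1)\le V(x_1)-\langle r\rangle=\langle V-PV-r\rangle\le\langle e\rangle.$$

At a node with $n\ge1$,

$$\begin{aligned}
e&\overset{(a)}\le b+|(\hat P-P)V^*|+|(\hat P-P)G|\\
&\overset{(b)}\lesssim\sqrt\ell\,\hat\sigma(V^*)+\sqrt{\Gamma\ell}\,\hat\sigma(G)+\sqrt{\hat Pg/n}+\Gamma H\ell\\
&\overset{(c)}\lesssim\sqrt\ell\,\sigma(V^*)+\sqrt{\Gamma\ell}\,\sigma(G)+\sqrt{Pg/n}+\Gamma H\ell.
\end{aligned}$$

(a) Since $\mu$ is greedy, $V\le r+\hat PV+b$.

(b) Use (3), (5) and, inside the bonus, $\hat\sigma(V)\le\hat\sigma(V^*)+\hat\sigma(G)$.

(c) Use (6) and $1/n\le\ell$.

Let $C_0$ be the constant implied in this chain. We split the square roots using

$$\sqrt{v/n}\le\frac vc+\frac cn\quad\text{for }v\in\{L\sigma^2(V^*),Pg\},\qquad C_0\sqrt{\Gamma\ell}\,\sigma(G)\le\frac{\sigma^2(G)}{4H}+C_0^2\Gamma H\ell.$$

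As $\Gamma H\ell\le c/n$, there is an absolute constant $C\ge1$ such that

$$e\le\frac{\sigma^2(G)}{4H}+C\Big(\frac{L\sigma^2(V^*)+Pg}{c}+u\Big).\tag{7}$$

We could replace $c/n$ by $u$ because $e\le H$. For the same reason, (7) holds when $n=0$.

The Bellman inequality gives $V^*-PV^*\ge r\ge0$, and therefore $G-PG\le e$. By Lemma E.2,

$$\langle\sigma^2(V^*)\rangle\le2HV^*(x_1)\le2H^2,\qquad\langle\sigma^2(G)\rangle\le2H\langle e\rangle.$$

Also $\langle Pg\rangle\le\langle g\rangle+H^2$, because $\bot$ is entered once. Summing (7) along the trajectory yields

$$\langle e\rangle\le\tfrac12\langle e\rangle+C\big(3H^2L/c+\langle u+g/c\rangle\big),$$

and the lemma follows. ∎

### B.4 Summing over the rounds

For a fixed $c\ge\Gamma HL$, with the functions $u$ and $g$ of round $k$, define

$$Y_k(c)=\sum_{\text{trajectories of round }k}\Big(\frac{H^2L}{c}+\sum_t\big(u(x_t)+g(x_t)/c\big)\Big).$$

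Each of $H^2L/c$, $u$ and $g/c$ is at most $H$, so $0\le Y_k(c)\le3mHZ$. On the good event, Lemma B.1 gives $\rho_k\lesssim\mathbb E_kY_k(c)$. Outside a further event of probability $e^{-2L}$,

$$\sum_k\rho_k\overset{(a)}\lesssim\sum_kY_k(c)+mHZL\overset{(b)}\lesssim L\Big(\frac{TH^2}{c}+Zc+\frac{XB}{c}+mHZ\Big).$$

(a) This is Lemma E.4 with $\xi=2L$.

(b) Apply Lemma E.3 to each pair with $a=c$, and to each node with $a=B/c$.

Choose $c=\Gamma HL+H\sqrt{T/Z}+\sqrt{BX/Z}$ to obtain the stated bound. Since $T$ is random, we take a union bound over its at most $mK$ values, at cost $mKe^{-2L}\le\delta/25$. The total failure probability is at most $22\delta/25$. This proves Theorem 3.1. ∎

**Remark.** Azar et al. (2017) also replace $Q$ by its minimum with $H$ and with its previous value. This preserves $Q\ge r+PV^*$ and step (a) of Lemma B.1, so the proof covers that version too.

## C Proof of Theorem 4.4

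We begin with the finiteness of $\kappa$.

*Proof of Lemma 4.3.* Suppose that $\lambda(\mu,\boldsymbol\pi)=0$. Then each $\pi^o$ takes a locally optimal action at every node of $\mathcal M_o$ visited with positive probability. Making it locally optimal at the other nodes leaves the law of the episode unchanged, so Assumption 4.1 gives $V^\mu_{\boldsymbol\pi}=V^*_*$. There are finitely many pairs $(\mu,\boldsymbol\pi)$, so $\kappa<\infty$.

Under the additional hypotheses, the law of the sequence of calls does not depend on $\boldsymbol\pi$, and $V^\mu_{\boldsymbol\pi}=\mathbb E\sum_{\text{calls}}U_o^{\pi^o}(x)$. Assumption 4.1 gives $V^*_*=\mathbb E\sum_{\text{calls}}U_o^*(x)$. The difference is $\lambda(\mu,\boldsymbol\pi)$. ∎

*Proof of Theorem 4.4.* We bound three quantities in each phase. Conditionally on the past, each bound fails with probability at most $\delta'=\delta/(3N)$.

**High-level regret.** Let $W_i$ be the optimal value of the FH-SMDP in step 1 of phase $i$, and let $R_i^H$ be the regret of that step against $W_i$. Corollary 3.2, with $JO$ options, gives

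$$R_i^H\le\tilde O\big(H\sqrt{JSOKD}+H^{5/2}S^2JOD\big).$$

**Low-level regret.** Together, the $O$ learners of step 3 are Algorithm 1 on the disjoint union of the $\mathcal M_o$. An episode is a round and a call is a trajectory, so $\rho_k=\lambda(\mu_i,\boldsymbol\pi_{i,k})$. The horizon is $H_O$, and

$$X\le OSH_O,\qquad Z\le OSAH_O,\qquad\Gamma\le S+1,\qquad m=H,\qquad T\le Kd.$$

By (2) and Theorem 3.1,

$$R_i^L:=\sum_{k=1}^{K_i}\big(V^*_*-V^{\mu_i}_{\boldsymbol\pi_{i,k}}\big)\le\kappa\cdot\tilde O\big(H_O\sqrt{OSAKdH_O}+H^3S^2OA\big).$$

**Bias of the frozen options.** Put $\tau=(1/\delta')^{1/J}$. For $i<N$,

$$V^*_*-W_{i+1}\overset{(a)}\le\min_{j\le J}\big(V^*_*-V^{\mu_i}_{\boldsymbol\pi_i^j}\big)\overset{(b)}\le\tau R_i^L/K_i.$$

(a) The policy that follows $\mu_i$ and always uses label $j$ is available in phase $i+1$.

(b) Given step 3, the $J$ terms are independent and nonnegative, with mean $R_i^L/K_i$. By Markov's inequality, they all exceed $\tau$ times this mean with probability at most $\tau^{-J}=\delta'$.

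Finally, $K_{i+1}=2K_i$ and $K_1(V^*_*-W_1)\le H$, so

$$R(\mathrm{HLML}_J,K)=\sum_{i=1}^N\Big(K_i(V^*_*-W_i)+R_i^H+R_i^L\Big)\le H+\sum_{i=1}^N\Big(R_i^H+(1+2\tau)R_i^L\Big).$$

The theorem follows because $N\le\log_2K$ and $\tau\le3N\delta^{-1/J}$. ∎

## D Proofs of the lower bounds

We use two standard facts (Lattimore and Szepesvári, 2020, Chapters 14–15).

- **Chain rule.** Suppose that two environments differ only in some Bernoulli transitions. The KL divergence between the laws of a run is the sum, over those transitions, of the expected number of uses in the first environment times the Bernoulli divergence $\mathrm{kl}$.
- **Pinsker's inequality.** The total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

For $0\le\varepsilon\le1/4$, we have $\mathrm{kl}(\frac12,\frac12+\varepsilon)\le4\varepsilon^2$ and $\mathrm{kl}(\frac12\pm\varepsilon,\frac12\mp\varepsilon)\le16\varepsilon^2$.

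### D.1 Proof of Proposition 4.2

**The instances.** The states are $s_0$, which is initial, $s_+$ and $s_-$. The reward is $1$ in $s_+$ and $0$ elsewhere. The horizon consists of $q$ blocks of even length $w$, so $H=qw$. The transitions are as follows.

- At odd stages, action $a$ moves $s_0$ to $s_+$ with probability $p_a\in[\frac12,\frac34]$, and otherwise to $s_-$.
- At stages divisible by $w$, every state moves to $s_0$.
- In all other cases, the state does not change.

Options start at odd stages, last two steps and have $r_o=r^L$. Thus all calls of an option are trajectories of the same two-step MDP, and $d=D=H/2$.

Both locally and globally, a policy is optimal if it maximizes $p_a$ in $s_0$ at odd stages, and local optimality requires this. So Assumption 4.1 holds. From a common start, any two policies reach a state-stage pair with probabilities within a factor $2$, so $C^H,C^L\le2$. Playing $a$ at the start of a block loses $\max_{a'}p_{a'}-p_a$ locally and $w-1$ times as much globally. Hence $\kappa=w-1$ whenever the $p_a$ are not all equal.

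**Part (i).** With one option, the high level has no choice, and a run is an $A$-armed bandit with $T=qK$ pulls. Put $\varepsilon=\frac18\sqrt{A/T}$.

When all $p_a=\frac12$, some action $a^*$ is pulled at most $T/A$ times in expectation. It is therefore pulled more than $T/2$ times with probability at most $2/A\le1/4$.

Now raise $p_{a^*}$ to $\frac12+\varepsilon$. The KL divergence is at most $4\varepsilon^2T/A=1/16$, so probabilities change by less than $1/4$. With probability at least $1/2$, at least half of the pulls miss $a^*$. Each block begins in $s_0$ and the policies are deterministic, so the regret equals $(w-1)\varepsilon$ times the number of misses. On this event,

$$R\ge(w-1)\sqrt{AqK}/16.\tag{8}$$

Taking $w=H$, $q=1$ and $A=H^3$ proves (i).

On this instance, the leading terms of Theorem 4.4 without $\kappa$ would be $\tilde O(H^2\sqrt K)$, so $\kappa$ cannot be dropped. Next take $w=2$ and $q=H/2$, with the same $A$. Then $\kappa=1$, and (8) gives $R\ge H^2\sqrt K/32$. The leading terms without $\sqrt d$ would be $\tilde O(H^{3/2}\sqrt K)$, so $\sqrt d$ cannot be dropped either.

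**Part (ii).** Take $H=w=2$ and $\{p_1,p_2\}=\{\frac12,\frac34\}$. The first low-level policy of phase $N-1$ is computed without data. For one of the two assignments of $p$, it picks the worse action with probability at least $1/2$. This policy is frozen with probability $1/K_{N-1}$. So, with probability at least $1/(2K_{N-1})\ge1/K$, step 1 of phase $N$ costs $K_N/4\ge K/16$.

**Part (iii).** Take $H=w=2$, and give the $4N$ options disjoint sets of $4N$ actions each. Call an action *touched* if one of the following holds:

- a frozen policy supplied to step 1 prescribes it at $(s_0,1)$;
- it belongs to an option selected in step 3.

Each phase touches at most $4N+4N$ actions. A run therefore touches at most $8N^2$ of the $16N^2$ actions. When all $p_a=\frac12$, some $a^*$ remains untouched with probability at least $1/2$.

Raise $p_{a^*}$ to $\frac34$. The two runs, including the option rewards given to the high level, can be coupled to agree until $a^*$ is touched. So, with probability at least $1/2$, action $a^*$ is never played and every episode loses $1/4$.

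An optimal high-level policy selects the option containing $a^*$, whose local optimum is jointly optimal. Thus Assumption 4.1 holds in the restricted reading. Since $N\le\log_2K$, bound (1) would give $\tilde O(\sqrt K)$. ∎

### D.2 Proof of Proposition 3.3

Put $\varepsilon=\frac18\sqrt{M/K}$, and let $\theta_h\in\{1,2\}$ for $2\le h\le M+1$. Each episode has three decisions.

1. From $(s_0,1)$, both options earn $0$ and end at $(s_0,h)$, with $h$ uniform on $\{2,\dots,M+1\}$.
2. From $(s_0,h)$, option $o$ earns $0$ and ends at $(s_+,h+1)$ or $(s_-,h+1)$. The former has probability $\frac12+\varepsilon$ if $o=\theta_h$, and $\frac12-\varepsilon$ otherwise.
3. Both options then run to the end, earning $H-h\ge M$ from $s_+$ and $0$ from $s_-$.

Each node $(s_0,h)$ with $2\le h\le M+1$ is visited $K/M$ times in expectation. Flipping $\theta_h$ thus gives KL divergence at most $16\varepsilon^2K/M=1/4$, and total variation less than $1/2$. For uniformly random $\theta$, it follows that $\mu_k(s_0,h)\ne\theta_h$ with probability at least $1/4$, for every $k$ and $h$.

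Let $F\in[0,1]$ be the fraction of the $KM$ pairs $(k,h)$ for which this happens. For some $\theta$ we have $\mathbb EF\ge1/4$, and hence $\mathbb P(F\ge1/8)\ge1/8$. Each such pair contributes at least $\frac1M\cdot2\varepsilon M=2\varepsilon$ to the regret. On the event $F\ge1/8$, we obtain $R\ge2\varepsilon KMF\ge M^{3/2}\sqrt K/32$. ∎

## E Useful Lemmas

**Lemma E.1** (Audibert et al., 2009, Theorem 1). *Take $n$ i.i.d. variables in $[0,M]$, with empirical variance $\hat\sigma^2$ normalized by $n$, and let $\xi>0$. With probability at least $1-3e^{-\xi}$, their average differs from their expectation by at most $\hat\sigma\sqrt{2\xi/n}+3M\xi/n$.*

**Lemma E.2.** *In the notation of Lemma B.1, if $0\le f\le H$ and $f(\bot)=0$, then $\langle\sigma^2(f)\rangle\le2H\langle(f-Pf)_+\rangle$.*

*Proof.* Write $\sigma^2(f)=\big(P(f^2)-f^2\big)+(f+Pf)(f-Pf)$. The first term telescopes to $-f(x_1)^2\le0$. The second is at most $2H(f-Pf)_+$. ∎

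**Lemma E.3.** *Fix a node or a pair, and $a>0$. For each of its visits, let $n$ be its count at the start of that round. The sum of $\min\{H,a/n\}$ over its visits is at most $2mH+2aL$.*

*Proof.* There are at most $m$ visits per round, so $n\ge t-m$ at the $t$-th visit. The first $2m$ visits contribute at most $2mH$. The others have $n\ge t/2$ and contribute at most $\sum_{t=2}^{mK}2a/t\le2aL$. ∎

**Lemma E.4.** *If $Y_1,\dots,Y_K\in[0,M]$ are adapted, then with probability at least $1-e^{-\xi}$, $\sum_k\mathbb E_kY_k\le2\sum_kY_k+2M\xi$.*

*Proof.* Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E_ke^{-Y_k/M}\le e^{-\mathbb E_kY_k/(2M)}$. Hence $\exp\big(\sum_k(\frac12\mathbb E_kY_k-Y_k)/M\big)$ has expectation at most $1$. Apply Markov's inequality. ∎
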